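# MATE: Characterizing Imitation Learning with Suboptimal Data in Every Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

Suboptimal, reward-free data reveals the dynamics of an environment, and knowing the dynamics can reduce the number of expert demonstrations needed for imitation. Existing guarantees of this kind give sufficient conditions, such as a tabular or low-rank transition model. We ask how many demonstrations a *given* environment requires, and whether a latent action space is the right way to exploit its dynamics. We answer both questions for every discounted MDP with countably many states and finitely many actions. An explicit quantity, the *action width*, determines the minimax imitation error at every sample size, up to factors that depend only on the discount. The same quantity measures the quality of the best factored transition model. Latent actions are therefore necessary as well as sufficient: if any algorithm imitates all experts from $n$ demonstrations, then a perceptron in a pretrained latent action space of dimension $O(n\log|A|)$ does nearly as well. When the expert belongs to a known policy class, we characterize the number of demonstrations by a metric entropy and, for deterministic classes, by a combinatorial dimension.

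## 1 Introduction

Demonstrations are usually the scarce resource in imitation learning, while transitions collected by poor or random policies are cheap. Yang, Levine and Nachum (2021) proposed TRAIL, which fits a factored transition model to such transitions and then imitates in the resulting latent action space $Z$. Their sample complexity bound has a term of order $\sqrt{|Z||S|/n}$ for $n$ demonstrations and state space $S$. It is uninformative for large state spaces and for the continuous latent actions of their energy-based model.

Two questions lie behind that work. In which environments does knowledge of the dynamics permit imitation from few demonstrations? And is a factored transition model just one convenient structure, or is it present whenever such imitation is possible? Minimax rates over a class of MDPs do not answer either question, because their lower bounds use specially constructed members of the class.

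We prove upper and lower bounds for each fixed environment. They depend on the *effects* of actions, meaning the differences between next-state distributions at the same state. Roughly, imitation requires $n$ demonstrations when the expert has $n$ independent choices whose effects fall on disjoint parts of the state space. When there are no such choices, effects overlap enough that an error at one state can be offset at another.

Our contributions are:

1. A formula for the minimax error in every environment, up to discount factors (Theorems 1 and 2). It is attained by a parameter-free algorithm, *Matching Action-Transition Effects* (MATE), which can use any model fitted to suboptimal data.
2. A converse to TRAIL: every environment has a factored model whose latent actions attain this rate (Theorem 3).
3. A characterization for every pair of an environment and a policy class (Theorems 4 and 5).
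4. A proof that the same structure is necessary even for matching the return of an optimal expert (Theorem 6).

## 2 Related Work

Provable representation learning for imitation was studied by Arora et al. (2020), Nachum and Yang (2021) and Yang et al. (2021). Chang et al. (2021) use offline data through a pessimistic model. Other guarantees assume a small reward class (Abbeel and Ng, 2004; Joshi et al., 2025), policy class (Foster et al., 2024) or value class (Viano et al., 2026). Rajaraman et al. (2020, 2021) give worst-case rates over tabular MDPs with known transitions. Our lower bounds instead apply to whichever environment is given.

Amortila et al. (2024) show that *pushforward coverability*, a uniform bound on transition densities, suffices for reinforcement learning under latent dynamics and yields linear embeddings by random projection. Blanchard et al. (2026) use a related uniform integrability condition to characterize online learning against constrained adversaries. We identify the condition that is necessary and sufficient for imitation, together with the rate it implies. The necessity of a linear representation contrasts with classification, where learnable classes can lack good linear embeddings (Ben-David et al., 2002).

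The closest work to Section 4.3 concerns multiaccuracy. Hu et al. (2022) characterize its sample complexity by metric entropy for a fixed input distribution. Hu and Peale (2023) characterize the distribution-free case by a mutual fat-shattering dimension. Their results give a one-step, two-action analogue of Theorems 4 and 5, and we borrow their idea of boosting a correlation learner. We handle many actions at polylogarithmic cost, and we prove that multi-step imitation is no easier than the one-step problem, up to polynomial factors. Other borrowed techniques are credited where they are used.

## 3 Preliminaries

**Markov decision process.** An environment has a countable state space $S$, a finite action space $A$ with $|A|\ge2$, transitions $T:S\times A\to\Delta(S)$ and a discount $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. Distributions are row vectors, and $\|\cdot\|$ is the $\ell_1$ norm.

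For a policy $\pi:S\to\Delta(A)$, write $T(s,\pi)=\sum_a\pi(a|s)T(s,a)$, and likewise for other functions of $(s,a)$. Let $T^\pi$ be the stochastic matrix with rows $T(s,\pi)$. The state visitation from an initial distribution $\mu$ is $d^\pi_\mu=(1-\gamma)\mu(I-\gamma T^\pi)^{-1}$.

**Learning goal.** A *task* is an initial distribution $\mu$ and an expert $\pi_*$, with visitation $d^*=d_\mu^{\pi_*}$. We use the sampling model and loss of Yang et al. (2021). The learner receives $n\ge1$ independent pairs $s_t\sim d^*$, $a_t\sim\pi_*(s_t)$, and its output $\hat\pi$ incurs

$$\mathrm{Diff}(\hat\pi,\pi_*)=\tfrac12\|d_\mu^{\hat\pi}-d^*\|.$$

This loss controls the return gap for every bounded state reward. For a fixed environment and a policy class $\Pi$, define

$$\mathrm{Risk}_n(\Pi)=\inf_{\text{learner}}\ \sup_{\mu,\ \pi_*\in\Pi}\mathbb E\,\mathrm{Diff}(\hat\pi,\pi_*).$$

We write $\mathrm{Risk}_n$ when $\Pi$ contains all policies. The learner in this definition is given $T$ and $\mu$, so lower bounds hold with unlimited suboptimal data. Our algorithms never use $\mu$.

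**Suboptimal offline data.** Offline transitions have $s\sim d^{\rm off}$ and uniformly random actions. Let $\hat T$ be any model fitted to them, independently of the demonstrations. Put

$$\xi(s)=\max_a\|T(s,a)-\hat T(s,a)\|,\qquad \eta=\mathbb E_{s\sim d^*}\,\xi(s).$$

By Cauchy–Schwarz,

$$\eta\le\sqrt{|A|\,\big(1+\chi^2(d^*\|d^{\rm off})\big)\,J},\qquad J=\mathbb E_{\rm off}\|T(s,a)-\hat T(s,a)\|^2. \tag{1}$$

By Pinsker's inequality, $J$ is at most twice TRAIL's transition loss. Maximum likelihood on $m$ transitions over a finite class $\mathcal M\ni T$ gives $J=O(\log(|\mathcal M|/p)/m)$ with probability $1-p$ (Agarwal et al., 2020).

## 4 Near-Optimal Imitation Learning in Every Environment

### 4.1 Performance Bound with Action Width

An *effect* is a vector $T(s,a)-T(s,a')$. For $u_1,\dots,u_n\in\ell_1(S)$, let

$$\|(u_i)\|_{1,2}=\sum_{x\in S}\Big(\sum_{i}u_i(x)^2\Big)^{1/2}.$$

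The **action width** of the environment is

$$W_n=\sup\Big\{\tfrac1n\|(e_i)\|_{1,2}:\ e_1,\dots,e_n\text{ are effects}\Big\}\in[0,2].$$

Repetitions are allowed. Identical effects give a value of order $n^{-1/2}$, while effects with disjoint supports give their average norm.

MATE maintains a score $v_t:S\to[-1,1]$, starting from $v_1=0$. For $t=1,\dots,n$ it sets

$$\pi_t(s)=\arg\max_a\langle v_t,\hat T(s,a)\rangle,\qquad \hat g_t=\hat T(s_t,a_t)-\hat T(s_t,\pi_t),$$

$$v_{t+1}(x)=\mathrm{clip}_{[-1,1]}\bigg(v_t(x)+\frac{\sqrt2\,\hat g_t(x)}{\sqrt{\sum_{i\le t}\hat g_i(x)^2}}\bigg), \tag{2}$$

with $0/0=0$. It outputs $\hat\pi(a|s)=\frac1n\sum_t\pi_t(a|s)$. The update is diagonal AdaGrad (Duchi et al., 2011).

**Theorem 1.** *In every environment and on every task, MATE satisfies*

$$\mathbb E\,\mathrm{Diff}(\hat\pi,\pi_*)\le\underbrace{4\gamma H\,\eta}_{\text{pretraining}}+\underbrace{5\gamma H\,W_n}_{\text{downstream imitation}}.$$

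No policy class or reward class is assumed, and distribution shift affects only the pretraining term. For finite $S$ we have $W_n\le\sqrt{2|S|/n}$ (Section 5). Thus, even in that case, Theorem 1 removes the factor $|Z|$ and the decoding error from TRAIL's bound, and (1) replaces its factor $|A|$ by $\sqrt{|A|}$.

**Sample complexity.** The action width is also a lower bound, in the same environment.

**Theorem 2.** *In every environment and for every $n$,*

$$\frac{\gamma}{32H}\,W_n\ \le\ \mathrm{Risk}_n\ \le\ 5\gamma H\,W_n.$$

For a fixed discount, this determines the minimax error up to constants independent of $S$, $A$, $T$ and $n$. Section 5 shows that both horizon factors are attained.

### 4.2 Linear Transition Models Are Necessary and Sufficient

A *factored model* consists of an encoder $\phi:S\times A\to\ell_2$, a linear map $\Psi:\ell_2\to\ell_1(S)$ of norm at most one, and an action-independent term $b:S\to\ell_1(S)$. Its radius and error are

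$$B=\sup_{s,a}\|\phi(s,a)\|_2,\qquad \delta=\sup_{s,a}\|T(s,a)-b(s)-\Psi\phi(s,a)\|.$$

This is a linear transition model in which the part that actions cannot influence is unrestricted.

Given such a model, *MATE linear* has three stages.

- **Pretraining.** Draw a random projection $G$ to $\mathbb R^k$ with independent $N(0,1/k)$ entries, where $k=\lceil96\,n\ln|A|\rceil$. Define latent actions $z(s,a)=G\phi(s,a)$ and the decoder $D(s,\theta)=\arg\max_a\langle\theta,z(s,a)\rangle$.
- **Downstream imitation.** From $\theta_1=0$, run the perceptron $\theta_{t+1}=\theta_t+z(s_t,a_t)-z(s_t,D(s_t,\theta_t))$.
- **Inference.** At each step, draw $t\le n$ uniformly and play $D(s,\theta_t)$.

**Theorem 3.** *In every environment and for every $n$:*

*(a) Every factored model satisfies $W_n\le3(\delta+B/\sqrt n)$.*

*(b) Some factored model has $\delta\le5W_n$ and $B\le\sqrt{5n}\,W_n$.*

*(c) On every task, MATE linear satisfies $\mathbb E\,\mathrm{Diff}(\hat\pi,\pi_*)\le\gamma H(\delta+4B/\sqrt n)$.*

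*With the model from (b), its error is at most $14\gamma H\,W_n\le448H^2\,\mathrm{Risk}_n$.*

Thus $W_n$ equals $\inf(\delta+B/\sqrt n)$ over factored models, up to universal constants. The representation in (b) depends only on $T$ and $n$. Fixing it before the task is known costs at most a horizon factor in minimax error, relative to any other use of the dynamics.

### 4.3 Experts from a Known Policy Class

Suppose now that $\pi_*\in\Pi$, where $\Pi$ is any class of possibly stochastic policies. Let $\mathcal N_\delta(Q)$ be the least number of closed $\ell_1$ balls of radius $\delta$ that cover $Q$. The **effect entropy** is

$$\mathrm{Ent}_\delta=\sup_{\nu\in\Delta(S)}\ln\mathcal N_\delta\big(\{\nu T^\pi:\pi\in\Pi\}\big).$$

It counts policies only through the next-state marginals that they produce.

**Theorem 4.** *For every environment, every $\Pi$ and every $\delta\in(0,1]$:*

*(a) If $n\ge32\,\delta^{-4}(1+\mathrm{Ent}_\delta)\ln|A|$, then a learner given $\hat T$, $\Pi$, $\delta$ and $\mathrm{Ent}_\delta$ achieves $\mathbb E\,\mathrm{Diff}(\hat\pi,\pi_*)\le\gamma H(3\delta+2\eta)$ on every task with $\pi_*\in\Pi$.*

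*(b) If $\mathrm{Risk}_n(\Pi)<\gamma\delta/(2000H^3)$, then*

$$n\ \ge\ \frac{\mathrm{Ent}_\delta}{18H^2\,\ln|A|\,\ln\big(48H/(\gamma\delta)\big)}.$$

The difficulty in (b) is that an expert's later actions can undo its earlier ones, so different one-step marginals need not give different visitations. We recover the one-step marginal by calling the learner on adaptively chosen initial distributions.

For deterministic classes the entropy has a combinatorial description. The **effect dimension** $\dim_\delta$ is the supremum of all $k$ for which there are distinct states $s_1,\dots,s_k$, actions $a_i^+\ne a_i^-$ and *pairwise disjoint* sets $U_1,\dots,U_k\subseteq S$ such that:

- for every $\sigma\in\{\pm1\}^k$, some $\pi\in\Pi$ has $\pi(s_i)=a_i^{\sigma_i}$ for all $i$;
- $\sum_i\big[T(U_i|s_i,a_i^+)-T(U_i|s_i,a_i^-)\big]\ge\delta k$.

**Theorem 5.** *There is a universal constant $C$ such that, for every environment, every deterministic $\Pi$ and every $\delta\in(0,1]$,*

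$$\mathrm{Ent}_{\delta/16}\ge\frac{\delta^3}{128}\dim_\delta,\qquad \mathrm{Ent}_{7\delta}\le\frac{C(1+\dim_\delta)}{\delta^2}\,\ln^2\frac{(2+\dim_\delta)|A|}{\delta}.$$

The first condition alone defines the Natarajan dimension, which governs supervised learning of the expert's actions (Natarajan, 1989). The second describes what knowledge of the dynamics saves. By Theorems 4 and 5, the number of demonstrations is linear in the effect dimension, up to logarithms, factors polynomial in $H$ and $1/\delta$, and a change of scale. The dependence on $|A|$ is polylogarithmic.

### 4.4 Matching the Return of an Optimal Expert

The obstruction persists when the expert is optimal and only its return must be matched. For a reward $r:S\to[-1,1]$, the normalized return of $\pi$ is $\langle r,d_\mu^\pi\rangle$.

**Theorem 6.** *Suppose that $W_N>\varepsilon>0$ and $n\le\varepsilon^4N/(2^{15}H|A|\ln|A|)$. For every learner that knows $T$ and $\mu$, there are $\mu$, a reward $r$ and a deterministic optimal expert with*

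$$\mathbb E\,\langle r,\ d^*-d_\mu^{\hat\pi}\rangle\ge\frac{\gamma\varepsilon^2}{256H}.$$

**Corollary 7.** *For every environment, the following are equivalent.*

1. $\mathrm{Risk}_n\to0$.
2. $W_n\to0$.
3. *For every $\delta>0$ there is a factored model of finite radius and error at most $\delta$.*
4. *The class of all deterministic policies has finite effect dimension at every scale.*
5. *The minimax expected return gap against deterministic optimal experts tends to zero.*

## 5 Evaluation on Example Environments

**Bounded densities and low rank.** If $T(s,a)\le C\nu$ for a single distribution $\nu$, Lemma 9(d) gives $W_n\le\sqrt{2C/n}$. For finite $S$, take $C=|S|$. If the transitions span a space of dimension $d$, choose a basis among them whose determinant is at least half the supremum. Cramer's rule bounds all coefficients by 2, so $C=2d$ works.

**Energy-based transitions.** Let $T(x|s,a)\propto\rho(x)\exp(-\|f(s,a)-g(x)\|_2^2/2)$, as in TRAIL, with $f,g$ in the radius-$L$ ball of $\mathbb R^d$. Taking $\nu\propto\rho\, e^{-\|g\|_2^2/2}$ gives $C=e^{2L^2}$. Averaging the model's distributions over a $1/L$-net of the ball gives $C=e^2(1+2L^2)^d$. Hence, given an accurate model, every expert can be imitated to error $\varepsilon$ from

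$$O\big(H^2\varepsilon^{-2}\min\{e^{2L^2},(1+2L^2)^d\}\big)$$

demonstrations, regardless of $|S|$, $|A|$ and the rank.

**Slower rates.** Suppose the only decisions are at states $i=1,2,\dots$, where two actions shift mass $i^{-\beta}$ between two successors private to $i$. Let $0\le\beta<1/2$. Using state $i$ for $n_i$ of the $n$ effects gives $\|(e_j)\|_{1,2}=2\sum_ii^{-\beta}\sqrt{n_i}$. At most $n$ terms are nonzero, so Cauchy–Schwarz and the choice $n_1=\dots=n_n=1$ give $W_n=\Theta(n^{-\beta})$. All these minimax rates therefore occur, and pushforward coverability is not necessary.

**The value of suboptimal data.** Let $S=X\times\{0,1\}$ with $X$ finite. Action $a\in\{0,1\}$ at $(x,b)$ leads to $(x',a\oplus f(x))$, with $x'$ uniform. Then $W_n=2/\sqrt n$. Let the expert always set the bit to 1, with $x$ initially uniform. If $f$ is uniformly random and only demonstrations are available, the learner sets the wrong bit with probability $1/2$ at each previously unseen $x$. Its error is at least $\gamma/2-o(1)$ as $|X|\to\infty$, for every fixed $n$.

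**The horizon factors.** Consider one decision state, where each of two actions moves to its own absorbing state with probability $1/H$ and otherwise stays. Then $W_n=2/(H\sqrt n)$. Lemma 11, applied to the two constant policies, gives $\mathrm{Risk}_n=\Omega(\gamma/\sqrt n)=\Omega(\gamma HW_n)$.

At the other extreme, take infinitely many start states, each choosing between two private successors that lead to a common sink. Then $W_n=2$, but state distributions can differ only at time 1. Thus $\mathrm{Risk}_n\le\gamma W_n/(2H)$.

## 6 Conclusion

We have characterized, in each environment, how many demonstrations remain necessary once suboptimal data has revealed the dynamics. Arbitrary experts can be imitated from few demonstrations exactly when the dynamics admit a good factored model.

The characterization takes the worst case over initial distributions and leaves polynomial factors in the horizon. For general policy classes it also leaves polynomial factors in the accuracy. We do not claim that (1) uses the fewest possible offline transitions, or that the constructions in Theorems 3(b) and 4(a) are efficient in large state spaces.

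# Appendix

## A Proofs for Foundational Lemmas

Throughout, $\sigma_i$ are independent uniform signs. Absolute values, maxima and positive parts of vectors are taken coordinatewise. Define the one-step mismatch

$$\mathrm{Err}(\pi)=\|d^*T^{\pi_*}-d^*T^\pi\|,$$

which is convex in $\pi$. The first lemma is Lemma 4 of Yang et al. (2021).

**Lemma 8.** $\mathrm{Diff}(\pi,\pi_*)\le\frac12\gamma H\,\mathrm{Err}(\pi)$.

*Proof.* Subtracting the two flow equations gives $(d_\mu^\pi-d^*)(I-\gamma T^\pi)=\gamma d^*(T^\pi-T^{\pi_*})$. The inverse of $I-\gamma T^\pi$ has norm at most $H$. ∎

**Lemma 9.**

*(a) If $u_1,\dots,u_n$ lie in the closed convex hull of the effects, then $\|(u_i)\|_{1,2}\le nW_n$.*

*(b) $W_{n+1}\le W_n\le\sqrt2\,W_{2n}$.*

*For arbitrary $u_1,\dots,u_n\in\ell_1(S)$:*

*(c) $\|(u_i)\|_{1,2}\le\sqrt2\,\mathbb E\|\sum_i\sigma_iu_i\|$.*

*(d) $\|(u_i)\|_{1,2}^2\le\big\|\max_i|u_i|\big\|\cdot\sum_i\|u_i\|$.*

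*(e) There are disjoint sets $U_i$ with $\sum_i|u_i(U_i)|\ge\frac12\big\|\max_i|u_i|\big\|$.*

*Proof.* (a) The norm $\|\cdot\|_{1,2}$ is convex and continuous in each argument.

(b) Given $n+1$ effects, form $n+1$ tuples by replacing one entry with zero. These tuples sum to $n$ times the original, and each has norm at most $nW_n$. The triangle inequality gives $W_{n+1}\le W_n$. Listing each of $n$ effects twice gives the other inequality.

(c) At each state apply Khintchine's inequality $\mathbb E|\sum_i\sigma_ic_i|\ge\|c\|_2/\sqrt2$ (Szarek, 1976).

(d) Use $\sum_iu_i(x)^2\le\max_i|u_i(x)|\sum_i|u_i(x)|$ and Cauchy–Schwarz over $x$.

(e) Assign each $x$ to an index maximizing $|u_i(x)|$. Split the states assigned to $i$ according to the sign of $u_i$, and let $U_i$ be the heavier part. ∎

The next lemma is the AdaGrad regret bound. Deriving a martingale inequality from it follows Rakhlin and Sridharan (2017).

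**Lemma 10.** *Let $v_t$ be generated by (2) from any sequence $g_1,\dots,g_n\in\ell_1(S)$. Then*

$$\Big\|\sum_tg_t\Big\|\le\sum_t\langle v_t,g_t\rangle+2\sqrt2\,\|(g_t)\|_{1,2}.$$

*In particular, bounded martingale differences satisfy $\mathbb E\|\sum_tg_t\|\le2\sqrt2\,\mathbb E\|(g_t)\|_{1,2}$.*

*Proof.* Fix a coordinate and discard its initial zero terms. Put $\Gamma_t=(\sum_{i\le t}g_i^2)^{1/2}$ and let $u=\pm1$. Clipping does not increase the distance to $u$, so

$$(u-v_t)g_t\le\frac{\Gamma_t}{2\sqrt2}\big[(v_t-u)^2-(v_{t+1}-u)^2\big]+\frac{g_t^2}{\sqrt2\,\Gamma_t}.$$

The first terms sum to at most $\sqrt2\,\Gamma_n$, because $\Gamma_t$ is nondecreasing and $(v_t-u)^2\le4$. So do the second terms, because $g_t^2/\Gamma_t\le2(\Gamma_t-\Gamma_{t-1})$. Take $u$ to be the sign of $\sum_tg_t$ and sum over coordinates. For martingale differences, $v_t$ is predictable, so $\mathbb E\langle v_t,g_t\rangle=0$. ∎

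**Lemma 11.** *Let $k=2n$. For each $i\le k$, take a state $s_i$ and two possibly nonstationary policies started there. Let $u_i$ be the difference of their state visitations. Then*

$$\mathrm{Risk}_n\ge\frac1{8k}\,\mathbb E\Big\|\sum_i\sigma_iu_i\Big\|.$$

*Proof.* Let $\rho_i^\pm$ be the two discounted state-action visitations. Put $\mu=\frac1k\sum_i\mathbf 1_{s_i}$ and $\rho_\sigma=\frac1k\sum_i\rho_i^{\sigma_i}$. Let $d_\sigma$ be the state marginal of $\rho_\sigma$, and let $\pi_\sigma$ be its conditional action distribution.

Averaging the flow equations gives $d_\sigma=(1-\gamma)\mu+\gamma d_\sigma T^{\pi_\sigma}$. Hence the task $(\mu,\pi_\sigma)$ has demonstration law $\rho_\sigma$ and visitation

$$d_\sigma=\bar d+\frac1{2k}\sum_i\sigma_iu_i,$$

where $\bar d$ does not depend on $\sigma$.

Generate each demonstration by first drawing its component $i$. Let $I$ be the set of components never drawn. This set is independent of $\sigma$, and it contains each index with the same probability $(1-1/k)^n\ge1/2$.

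Given the drawn indices, their signs and the data, the signs in $I$ remain uniform. For a symmetric random vector $Y$ and a fixed $c$, we have $\mathbb E\|c+Y\|\ge\mathbb E\|Y\|$. Therefore

$$\mathbb E\|d_\mu^{\hat\pi}-d_\sigma\|\ge\frac1{2k}\mathbb E\Big\|\sum_{i\in I}\sigma_iu_i\Big\|\ge\frac1{4k}\mathbb E\Big\|\sum_i\sigma_iu_i\Big\|,$$

where the last step is Jensen's inequality over $I$. Divide by two. ∎

**Lemma 12.** *Let the expert be random. Suppose a procedure that knows $T$ requests at most $m$ demonstrations, possibly from adaptively chosen initial distributions. The mutual information between its output and the expert is at most $mH\ln|A|$.*

*Proof.* A demonstration is the last state-action pair of a rollout whose number of actions is geometric with mean $H$. Draw these lengths and all other randomness in advance, apart from the expert's own. This randomness is independent of the expert. Given it, the output is determined by the list of expert actions, whose conditional entropy is at most $mH\ln|A|$. ∎

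**Lemma 13.** *Let $P$ be a stochastic matrix, $R=(1-\gamma)(I-\gamma P)^{-1}$ and $\lambda=1-\frac1{2H}$. As an operator on $\ell_1$ row vectors, $(I-R)^j$ has norm at most $3H\lambda^j$ for all $j\ge0$.*

*Proof.* Let $f(z)=1-(1-\gamma)/(1-\gamma z)$ and $\rho=(1+2\gamma)/(3\gamma)$, so that $1<\rho<1/\gamma$. The Möbius map $f$ has real coefficients. It maps the disc $|z|\le\rho$ onto the disc with diameter $[f(\rho),f(-\rho)]\subseteq[-1/2,\lambda]$. Since $\lambda\ge1/2$, we have $|f|\le\lambda$ on $|z|\le\rho$.

By Cauchy's estimate, the coefficient of $z^t$ in $f^j$ has modulus at most $\lambda^j\rho^{-t}$. Since $(I-R)^j=f^j(P)$ and each $P^t$ has norm one, the norm is at most $\lambda^j\rho/(\rho-1)=(1+2\gamma)H\lambda^j$. ∎

## B Proofs for Major Theorems

### B.1 Proof of Theorem 1

Let $g_t=T(s_t,a_t)-T(s_t,\pi_t)$, which is an effect. The choice of $\pi_t$ gives $\langle v_t,\hat g_t\rangle\le0$. Also $\|g_t-\hat g_t\|\le2\xi(s_t)$, so

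$$\|(\hat g_t)\|_{1,2}\le nW_n+2\sum_t\xi(s_t).$$

Applying Lemma 10 to $(\hat g_t)$ and taking expectations,

$$\mathbb E\Big\|\sum_tg_t\Big\|\le2\sqrt2\,(nW_n+2n\eta)+2n\eta.$$

Given the earlier demonstrations, $g_t$ has mean $\bar g_t=d^*T^{\pi_*}-d^*T^{\pi_t}$. By Lemma 9(a), $\|(g_t-\bar g_t)\|_{1,2}\le2nW_n$. Lemma 10 then gives

$$\mathbb E\Big\|\sum_t(g_t-\bar g_t)\Big\|\le4\sqrt2\,nW_n.$$

Since $\mathrm{Err}(\hat\pi)=\frac1n\|\sum_t\bar g_t\|$, we obtain $\mathbb E\,\mathrm{Err}(\hat\pi)\le6\sqrt2\,W_n+(2+4\sqrt2)\eta$. Apply Lemma 8. ∎

### B.2 Proof of Theorem 2

The upper bound is Theorem 1 with $\hat T=T$.

For the lower bound, take $k=2n$ effects $e_i=T(s_i,a_i^+)-T(s_i,a_i^-)$ and fix any policy $\pi_0$. In Lemma 11, use the two policies that play $a_i^\pm$ once and then follow $\pi_0$. Their visitation difference satisfies

$$u_i(I-\gamma T^{\pi_0})=\frac\gamma H\,e_i.$$

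Thus $\|\sum_i\sigma_iu_i\|\ge\frac\gamma{2H}\|\sum_i\sigma_ie_i\|$. By Lemmas 11 and 9(c), taking the supremum over effects gives

$$\mathrm{Risk}_n\ge\frac{\gamma\,W_{2n}}{16\sqrt2\,H}.$$

Lemma 9(b) completes the proof. ∎

### B.3 Proof of Theorem 3

**(a)** Each effect is $\Psi f+r$ with $\|f\|_2\le2B$ and $\|r\|\le2\delta$. Hence $\mathbb E\|\sum_i\sigma_ie_i\|\le2B\sqrt n+2n\delta$. Apply Lemma 9(c).

**(b)** The construction is a change of density in the spirit of Maurey (1974). If $W_n=0$, all effects vanish and $\phi=0$ works. Otherwise choose effects $e_1,\dots,e_n$ such that $w=(\sum_ie_i^2)^{1/2}$ has mass

$$F=\|w\|\in\big((n-1)W_n,\ nW_n\big].$$

For any further effect $e$, Lemma 9(b) gives

$$\sum_x\Big(\sqrt{w(x)^2+e(x)^2}-w(x)\Big)\le(n+1)W_n-F\le2W_n.$$

Where $e(x)\ne0$, the summand is at least $e(x)^2/\big((1+\sqrt2)\max\{w(x),|e(x)|\}\big)$. Consequently,

$$\sum_{0<|e(x)|\le w(x)}\frac{e(x)^2}{w(x)}\ +\sum_{|e(x)|>w(x)}|e(x)|\ \le\ 5W_n. \tag{3}$$

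Fix an action $a_0$ and put $b(s)=T(s,a_0)$. For $e=T(s,a)-b(s)$, define

$$\phi(s,a)(x)=\begin{cases}e(x)\sqrt{F/w(x)}&\text{if }0<|e(x)|\le w(x),\\0&\text{otherwise,}\end{cases}\qquad(\Psi\theta)(x)=\theta(x)\sqrt{w(x)/F}.$$

Cauchy–Schwarz shows that $\Psi$ has norm at most one. The second sum in (3) equals $\|e-\Psi\phi(s,a)\|$, so $\delta\le5W_n$. The first equals $\|\phi(s,a)\|_2^2/F$, so $B^2\le5nW_n^2$.

**(c)** Almost surely, $G$ is well defined and linear on the span of the countably many vectors $\phi(s,a)$. Let $\pi_t=D(\cdot,\theta_t)$ and $f_t=\phi(s_t,a_t)-\phi(s_t,\pi_t)$, so $\|f_t\|_2\le2B$. The decoder ensures $\langle\theta_t,Gf_t\rangle\le0$, and therefore

$$\Big\|G\sum_tf_t\Big\|_2^2\le\sum_t\|Gf_t\|_2^2. \tag{4}$$

Condition on the demonstrations. Whatever $G$ is, each $f_t$ lies in a fixed set of at most $|A|$ vectors, and $\sum_tf_t$ lies in a fixed set of at most $|A|^n$ vectors. That is at most $2|A|^n$ vectors in all.

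For each fixed $u\ne0$, the chi-squared tail bound shows that $\|Gu\|_2^2/\|u\|_2^2\notin[1/2,3/2]$ with probability at most $2e^{-k/32}$. All the squared norms are therefore preserved within these factors, except with probability

$$4|A|^ne^{-k/32}\le n^{-1/2}.$$

When they are preserved, (4) gives $\|\sum_tf_t\|_2^2\le12nB^2$. In all cases $\|\sum_tf_t\|_2\le2nB$. Hence

$$\mathbb E\Big\|\sum_tf_t\Big\|_2\le(2\sqrt3+2)B\sqrt n.$$

Let $\bar f_t$ be the mean of $f_t$ given $G$ and the earlier demonstrations. Orthogonality of martingale differences gives $\mathbb E\|\sum_t(f_t-\bar f_t)\|_2\le2B\sqrt n$. The term $b$ cancels in $\mathrm{Err}$, so

$$\mathbb E\,\mathrm{Err}(\hat\pi)\le2\delta+\frac1n\mathbb E\Big\|\sum_t\bar f_t\Big\|_2\le2\delta+\frac{8B}{\sqrt n}.$$

Lemma 8 proves (c). The final claim follows from $5+4\sqrt5\le14$ and Theorem 2. ∎

### B.4 Proof of Theorem 4

**(a)** We use the standard bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). With $M$ options, $N$ rounds and gains in an interval of length $L$, its regret is at most $L\sqrt{(N\ln M)/2}$.

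Let $M=e^{\mathrm{Ent}_\delta}$ and $N=\max\{1,\lceil8\delta^{-2}\ln M\rceil\}$.

*Step 1: one batch yields a useful score.* Fix a policy $\pi$. From $N$ fresh demonstrations, we construct $u:S\times A\to[-1,1]$ with

$$\mathbb E\,\mathbb E_{s\sim d^*}[u(s,\pi_*)-u(s,\pi)]\ge\mathrm{Err}(\pi)-5\delta-4\eta. \tag{5}$$

Let $\nu$ be the empirical distribution of the batch's states, and let $\bar\xi=\mathbb E_\nu\xi$. By a fixed rule, choose $M$ centers whose covering radius for $\{\nu\hat T^{\pi'}:\pi'\in\Pi\}$ is within $\delta$ of the infimum. Each $\nu\hat T^{\pi'}$ is within $\bar\xi$ of $\nu T^{\pi'}$, so this radius is at most $2\delta+\bar\xi$.

Let $\mathcal V$ contain $\mathrm{sign}(c-\nu\hat T^\pi)$ for each center $c$. The element $v$ given by the center nearest to $\nu\hat T^{\pi_*}$ satisfies

$$\begin{aligned}\langle v,\nu\hat T^{\pi_*}-\nu\hat T^\pi\rangle&\ge\|\nu\hat T^{\pi_*}-\nu\hat T^\pi\|-2(2\delta+\bar\xi)\\&\ge\|\nu T^{\pi_*}-\nu T^\pi\|-4\delta-4\bar\xi.\end{aligned} \tag{6}$$

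Both $\mathcal V$ and $v$ depend on the batch only through its states.

Run exponential weights over $\mathcal V$ with gain $\langle\,\cdot\,,\hat T(s_j,a_j)-\hat T(s_j,\pi)\rangle\in[-2,2]$ in round $j$. Its regret is at most $\delta N$. Let $v_j$ be its weighted average before round $j$. Average over the actions, apply (6), and use Jensen's inequality over the states. This gives

$$\frac1N\sum_j\mathbb E\langle v_j,\hat T(s_j,a_j)-\hat T(s_j,\pi)\rangle\ge\mathrm{Err}(\pi)-5\delta-4\eta. \tag{7}$$

The vector $v_j$ is a known function of $s_1,\dots,s_N$ and $a_1,\dots,a_{j-1}$. Let $v_j[s]$ be the same function with $s$ substituted for $s_j$, and define

$$u(s,a)=\frac1N\sum_j\langle v_j[s],\hat T(s,a)\rangle.$$

Since $(s_j,a_j)$ is independent of the other demonstrations, the left sides of (5) and (7) are equal.

*Step 2: boosting.* Use $K=\lceil2\delta^{-2}\ln|A|\rceil$ batches. The hypothesis on $n$ ensures $KN\le n$. At every state, run exponential weights over actions, and call the round-$t$ policy $\pi_t$. Its gains $u_t(s,\cdot)$ come from Step 1, applied to $\pi_t$ and batch $t$.

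At every state the regret bound gives

$$\sum_t[u_t(s,\pi_*)-u_t(s,\pi_t)]\le\delta K.$$

Together with (5), this yields $\frac1K\sum_t\mathbb E\,\mathrm{Err}(\pi_t)\le6\delta+4\eta$. Output $\hat\pi=\frac1K\sum_t\pi_t$, and apply convexity and Lemma 8.

**(b)** Let $\varepsilon=\gamma\delta/(2000H^3)$, and take a learner with expected error at most $\varepsilon$ on every task with expert in $\Pi$. Fix $\nu\in\Delta(S)$. We use this learner to estimate $\nu T^{\pi_*}$.

Put $R=(1-\gamma)(I-\gamma T^{\pi_*})^{-1}$, so that $\mu R=d_\mu^{\pi_*}$ for every $\mu$. Any known $y\in\ell_1(S)$ can be written as $c_+\mu_+-c_-\mu_-$, with distributions $\mu_\pm$ and weights $c_\pm\ge0$ summing to $\|y\|$. Run the learner on $n$ fresh demonstrations from each of the tasks $(\mu_\pm,\pi_*)$. The visitations of its outputs can be computed from $T$. Combining them gives $yR+\zeta$, where $\mathbb E\|\zeta\|\le2\varepsilon\|y\|$.

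We now solve $yR=\nu$ by Richardson iteration. The solution is $y^*=H\nu(I-\gamma T^{\pi_*})$, and $\|y^*\|\le2H$. From $y_0=0$, set

$$y_{j+1}=y_j+\nu-(y_jR+\zeta_j)$$

for $K=\lceil2H\ln(48H/(\gamma\delta))\rceil$ steps. Then

$$y_{j+1}-y^*=(y_j-y^*)(I-R)-\zeta_j.$$

Let $Y=\max_{j\le K}\mathbb E\|y_j\|$, which is finite because $\|y_{j+1}\|\le2\|y_j\|+1$. Lemma 13 and $\sum_j\lambda^j=2H$ give

$$\mathbb E\|y_j-y^*\|\le6H^2\lambda^j+12H^2\varepsilon Y\qquad(j\le K).$$

Since $12H^2\varepsilon\le1/2$, we get $Y\le8H^2+Y/2$, and so $Y\le16H^2$. The estimate $\hat q=(\nu-y_K/H)/\gamma$ therefore satisfies

$$\mathbb E\|\hat q-\nu T^{\pi_*}\|\le\frac{6H\lambda^K+192H^3\varepsilon}{\gamma}\le\frac\delta4.$$

Take $M$ policies in $\Pi$ whose vectors $\nu T^\pi$ are pairwise more than $\delta$ apart, and draw the expert uniformly from them. By Markov's inequality, the vector nearest to $\hat q$ identifies the expert with probability at least $1/2$. We used at most $2Kn$ demonstrations, so Fano's inequality and Lemma 12 give

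$$\ln M\le4KnH\ln|A|+2\ln2\le18\,nH^2\ln|A|\,\ln\frac{48H}{\gamma\delta}.$$

A maximal such family is a $\delta$-cover. Take the supremum over $\nu$. ∎

### B.5 Proof of Theorem 5

**Lower bound.** Take a witness of size $k$ for $\dim_\delta$, with effects $e_j$ and sets $U_i$. Let $E_{ij}=e_j(U_i)$. The entries of $E$ have modulus at most 1, its columns have $\ell_1$ norm at most 2, and its trace is at least $\delta k$.

Let $I$ index the rows of $\ell_1$ norm at most $8/\delta$. At most $\delta k/4$ rows are excluded. Hence

$$\sum_{i\in I}E_{ii}\ge\frac{3\delta k}4,\qquad\sum_{i\in I}(E\tau)_i^2\le\frac{16k}\delta\quad\text{for all }\tau\in\{\pm1\}^k.$$

For $\nu$ uniform on the witness states, the set $\{\nu T^\pi\}$ contains $q_\sigma=\bar q+\frac1{2k}\sum_j\sigma_je_j$ for every $\sigma$, with $\bar q$ fixed. A $\delta/16$-cover of size $M$ gives a set $\mathcal C$ of at most $M$ sign vectors such that each $q_\sigma$ is within $\delta/8$ of some $q_\tau$ with $\tau\in\mathcal C$.

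For this $\tau$, disjointness of the $U_i$ gives $\|E\sigma-E\tau\|\le\delta k/4$. The maximal inequality for Rademacher sums now gives

$$\frac{\delta k}2\le\mathbb E\max_{\tau\in\mathcal C}\sum_{i\in I}\sigma_i(E\tau)_i\le\sqrt{\frac{32k\ln M}\delta}.$$

Thus $\ln M\ge\delta^3k/128$.

**Upper bound.** We adapt the splitting argument of Alon et al. (1997) and Mendelson and Vershynin (2003). The added requirement is that each split must produce an effect not already accounted for by earlier splits.

Let $k=\dim_\delta<\infty$. First fix states $x_1,\dots,x_N$, allowing repetitions, and write $q_f=\frac1N\sum_iT(x_i,f)$. Let $\mathcal F\subseteq\Pi$ have vectors $q_f$ pairwise more than $6\delta$ apart. Set

$$K=N|A|^2,\qquad L=\lceil(k+1)\log_2K\rceil,\qquad r=\lceil4L/\delta^2\rceil,\qquad P=K^r.$$

A *triple* is $\tau=(x,a,a')$, with $x$ among the $x_i$ and $a\ne a'$. Its effect is $e_\tau=T(x,a)-T(x,a')$. There are at most $K$ triples. For a vector $w\ge0$, call $\tau$ *$w$-new* if $\|(|e_\tau|-w)_+\|\ge2\delta$.

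A *$w$-chain* of $\mathcal G\subseteq\mathcal F$ is a possibly empty sequence of triples $\tau_1,\dots,\tau_\ell$ at distinct states such that:

- $\mathcal G$ realizes all $2^\ell$ choices between the listed actions;
- each $\tau_j$ is $\max\{w,|e_{\tau_1}|,\dots,|e_{\tau_{j-1}}|\}$-new.

*Step 1: there are few $0$-chains.* Telescoping shows that a $0$-chain of length $\ell$ has $\big\|\max_j|e_{\tau_j}|\big\|\ge2\delta\ell$. By Lemma 9(e), after swapping actions where necessary, it is a witness for $\dim_\delta$. So $\ell\le k$, and there are fewer than $K^{k+1}\le2^L$ such chains.

*Step 2: few policies differ from a given one without a new triple.* Let $\|w\|\le2L$ and $f\in\mathcal F$. Call $g\in\mathcal F$ *close* to $f$ if no $(x_i,f(x_i),g(x_i))$ is a $w$-new triple. We claim that at most $P$ policies are close to $f$.

For such a $g$, let $c_i$ be $T(x_i,g)-T(x_i,f)$ clipped to $[-w,w]$. The mean of the $c_i$ is within $2\delta$ of $q_g-q_f$. Following Maurey's sampling method, average $c_i$ over $r$ independent uniform indices. The expected distance from this average to the mean is at most

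$$\sum_y\sqrt{\frac{\mathbb E_i\,c_i(y)^2}r}\le\sum_y\sqrt{\frac{w(y)\,\mathbb E_i|c_i(y)|}r}\le\sqrt{\frac{2\|w\|}r}\le\delta.$$

So $q_g-q_f$ is within $3\delta$ of a vector specified by $r$ pairs $(i,g(x_i))$. There are at most $P$ such vectors. By separation, no two members of $\mathcal F$ can use the same one. This proves the claim.

*Step 3: large families have many chains.* We show by induction on $j\le L$ that

$$|\mathcal G|\ge2P(4K)^j\ \text{ and }\ \|w\|\le2(L-j)\quad\Longrightarrow\quad\mathcal G\text{ has at least }2^j\ w\text{-chains}.$$

For $j=0$, use the empty chain. For $j\ge1$, Step 2 lets us remove a pair of policies that are not close as long as more than $P$ remain. This produces at least $|\mathcal G|/4$ disjoint pairs, each with a $w$-new triple.

Some triple $\tau=(x,a,a')$ serves at least $|\mathcal G|/(4K)$ of these pairs. The two subfamilies playing $a$ and $a'$ at $x$ therefore each have size at least $2P(4K)^{j-1}$.

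Put $w'=\max\{w,|e_\tau|\}$, whose mass is at most $2(L-j+1)$. By induction, the two subfamilies have sets $\mathcal X,\mathcal X'$ of $w'$-chains, each of size at least $2^{j-1}$. All of these are $w$-chains of $\mathcal G$. None uses $x$, because both subfamilies are constant there.

Prefixing $\tau$ to a chain in $\mathcal X\cap\mathcal X'$ gives a further $w$-chain of $\mathcal G$. The total is at least $|\mathcal X\cup\mathcal X'|+|\mathcal X\cap\mathcal X'|\ge2^j$, which completes the induction.

Taking $j=L$ and $w=0$ and comparing with Step 1 gives $|\mathcal F|<2P(4K)^L$. Thus, for a universal constant $C_0$,

$$\ln|\mathcal F|\le C_0(k+1)\,\delta^{-2}\ln^2(N|A|^2). \tag{8}$$

*Step 4: general $\nu$.* We use the extraction argument of Dudley (1978). Take $M\ge3$ policies whose vectors $\nu T^\pi$ are pairwise more than $7\delta$ apart. Draw $N=\lceil16\delta^{-2}\ln M\rceil$ states from $\nu$.

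For each pair, apply Hoeffding's inequality to $\langle v,T(x,\pi)-T(x,\pi')\rangle\in[-2,2]$, where $v=\mathrm{sign}(\nu T^\pi-\nu T^{\pi'})$. The empirical vectors fail to be more than $6\delta$ apart with probability at most $e^{-N\delta^2/8}\le M^{-2}$. Some sample therefore separates all pairs, and (8) gives

$$\ln M\le C_0(k+1)\,\delta^{-2}\ln^2\big(17|A|^2\delta^{-2}\ln M\big).$$

Solving yields $\ln M\le C(k+1)\delta^{-2}\ln^2((k+2)|A|/\delta)$. A maximal separated family is a $7\delta$-cover. ∎

### B.6 Proof of Theorem 6

Let $\alpha=\varepsilon^2/8$. By Lemma 9(d,e), there are effects $e_1,\dots,e_N$ at states $s_i$ and disjoint sets $U_i$ with $\sum_i|e_i(U_i)|\ge2\alpha N$. Each term is at most one, so $N'\ge\alpha N$ of the indices have $|e_i(U_i)|\ge\alpha$.

Among these indices, choose a uniformly random subset $I$ of size $k=\lceil\alpha N'/(64|A|)\rceil$. Put

$$c_i=\sum_a\sum_{j\in I\setminus\{i\}}T(U_j|s_i,a).$$

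If $k=1$, then $c_i=0$. Otherwise disjointness bounds the expected average of the $c_i$ by $|A|(k-1)/(N'-1)\le\alpha/32$. Fix $I$ with $\frac1k\sum_{i\in I}c_i\le\alpha/32$, and let $\mu=\frac1k\sum_{i\in I}\mathbf 1_{s_i}$.

For random signs, define $V=\sum_{i\in I}\sigma_i\mathbf 1_{U_i}$ and

$$r(s)=\tfrac12\Big(V(s)-\gamma\max_a\langle V,T(s,a)\rangle\Big),\qquad g(s,a)=\max_{a'}\langle V,T(s,a')\rangle-\langle V,T(s,a)\rangle.$$

Then $|r|\le1$ and $g\ge0$. For every policy, the flow equation gives

$$\langle r,d_\mu^\pi\rangle=\frac{\langle V,\mu\rangle}{2H}-\frac\gamma2\,\mathbb E_{s\sim d_\mu^\pi}\,g(s,\pi).$$

A deterministic policy with $g=0$ is therefore optimal, and we take it as the expert. Since $d_\mu^{\hat\pi}\ge\mu/H$, the learner's return gap is at least $\frac\gamma{2H}\mathbb E_\mu\, g(s,\hat\pi)$.

The values $T(U_i|s_i,a)$, as $a$ varies, span an interval of length at least $\alpha$. Let $\hat\sigma_i=1$ if $T(U_i|s_i,\hat\pi)$ is at least the midpoint of this interval, and let $\hat\sigma_i=-1$ otherwise. Then

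$$g(s_i,\hat\pi)\ge\frac\alpha2\,\mathbf 1\{\hat\sigma_i\ne\sigma_i\}-2c_i.$$

We have $k\ge\varepsilon^4N/(2^{12}|A|)$. By Lemma 12 and the hypothesis on $n$, the mutual information between $\sigma$ and $\hat\sigma$ is at most $k/8$. By Fano's inequality it is at least $k(\ln2-h(p))$, where $p$ is the expected fraction of wrong signs and $h$ is the binary entropy.

Since $\ln2-h(1/4)>1/8$, we get $p\ge1/4$. The expected gap, averaged over $\sigma$, is thus at least

$$\frac\gamma{2H}\Big(\frac\alpha8-\frac\alpha{16}\Big)=\frac{\gamma\varepsilon^2}{256H}.$$

Some $\sigma$ attains this bound. ∎

### B.7 Proof of Corollary 7

Theorem 2 gives $1\Leftrightarrow2$, and Theorem 3(a,b) gives $2\Leftrightarrow3$. Theorem 4(b) and the lower bound of Theorem 5 give $1\Rightarrow4$. The upper bound of Theorem 5 and Theorem 4(a) give $4\Rightarrow5$, because the return gap is at most $2\,\mathrm{Diff}$.

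Finally, if 2 fails, Lemma 9(b) gives an $\varepsilon>0$ with $W_N>\varepsilon$ for all $N$. Theorem 6 then applies to every $n$, so 5 fails. ∎
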